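\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\bar F}
\newcommand{\E}{\mathbb E}

\title{A Sharp Gordon--Loeb Rule for Networks Facing Rational Attackers Whose Gains Have Log-Convex Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gordon--Loeb rule says that a Defender with a log-convex breach function should invest at most $1/e$ of its expected loss. Ebel and Mitra found that a rational Attacker destroys both the rule and the convexity of the Defender's problem, even for a single system. We show that both return, for networks of any structure, when the Defender knows only the distribution of the Attacker's gain and two conditions hold: the tail of that distribution is log-convex, and $1/S$ is concave for each component's breach function $S$. When $S^{-\gamma}$ is concave for some $\gamma\in(0,1]$, we obtain the best constant that replaces $1/e$, in terms of $\gamma$ and the heaviness of the tail. We then consider directed attack graphs on which the Attacker commits its effort in advance and each $1/S$ is concave. If the gain has a nonincreasing density, a linear program of size polynomial in the graph and in $1/\varepsilon$ solves the Defender's problem to within $\varepsilon$ times the loss from a breach. If the gain is known, the problem is NP-hard to approximate within any constant factor.
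\end{abstract}

\section{Introduction}

Every organization has to decide how much to spend on cybersecurity. The best known guide is the rule of Gordon and Loeb \cite{GL}: spend at most $1/e$, about 37\%, of the loss expected without the investment. The rule holds whenever the breach probability is log-convex in the investment \cite{Bar,Lel}. In that theory the breach probability is given from outside. In practice it results from the choices of an adversary, who studies the defenses, picks a route through the network and decides how hard to try.

Ebel and Mitra \cite{EM} put such an adversary into the model. Their Attacker observes the vulnerability of a single system and buys the number of attempts that maximizes its expected profit. The Defender's objective becomes nonconvex, its optimal policy jumps as the initial vulnerability varies, and its investment can approach the entire loss. They propose attack graphs as a next step. There the situation looks worse still, since strengthening one component can raise the probability of a breach (Sec.~4.2).

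Their Defender knows the Attacker's gain $G$ exactly. We keep their model of attack, allow any network, and suppose that the Defender knows only the tail $\F(g)=\Pr[G>g]$. The outcome is governed by the parameter with which they measure log convexity, applied both to the components and to $\F$. Say that a positive function $U$ has \emph{index} $\gamma>0$ if $U^{-\gamma}$ is concave, and index $0$ if it is log-convex. There are three main results.

\begin{enumerate}
\item \emph{The network inherits the shape of the tail} (Theorem~\ref{inherit}). If $\F$ is convex, or has index $\delta$, then the same is true of the network's breach probability as a function of the Attacker's unit costs. Each condition is also necessary for its conclusion to hold on all networks. If the components have index $1$, the property passes to the breach probability as a function of the investments.

\item \emph{A sharp investment rule} (Theorem~\ref{rule}). If the components have index $\gamma\in(0,1]$ and $\F$ has index $\delta\ge0$, then the optimal total investment is at most the fraction
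\[
K(\gamma,\delta)=\max_{0<r\le1}\ \min\Big\{\frac{r(1-r^\delta)}{\gamma\delta},\ 1-r\Big\}
\]
of the expected loss, where $(1-r^\delta)/\delta$ means $\log(1/r)$ if $\delta=0$. In particular $K(1,0)=1/e$ and $K(1,1)=1/4$. The bound holds for every network, whether or not the Attacker adapts during the attack, and in that generality it cannot be improved.

\item \emph{Uncertainty makes the game tractable} (Theorems~\ref{lp} and~\ref{hard}). Consider attack graphs with components of index $1$ and an Attacker that commits its effort in advance, as in \cite{EM}. If $\F$ is convex, a linear program of polynomial size gives an additive approximation scheme for the Defender. If $G$ is known, approximation within any constant factor is NP-hard.
\end{enumerate}

Log convexity of the network's breach function, which the one-sided theory has to assume, is thus derived from conditions on the components and on the population of attackers.

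\subsection*{Other Related Work}

Willemson \cite{Wil} showed that the $1/e$ rule fails for general convex breach functions. Baryshnikov \cite{Bar} and Lelarge \cite{Lel} proved it under log convexity, and the last step in the proof of our bound adapts their argument. Recent two-sided models include those of Bono \cite{Bono}, where a strategic attacker again raises the optimal investment, and of Majumdar and Chavan \cite{MC}, who find least-cost deterrence in a race between discovery and repair.

On attack graphs, Khouzani, Liu and Malacaria \cite{KLM} minimize the success probability of the best path. Varshney and Wu \cite{VW} obtain a convex Stackelberg problem when the attacker picks one path and one scalar effort that multiplies its yield. Tan, Chin and Ling \cite{TCL} solve a zero-sum game with an adaptive attacker on series-parallel graphs. Our game is not zero-sum, and the Attacker divides its effort freely among all components. Private types usually make commitment problems harder \cite{CS,LCK}, in contrast to the third result above.

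Several tools are classical. These are the envelope formula for a scalar type, as in Myerson \cite{My}, Khinchine's representation of monotone densities \cite[Sec.~V.9]{Fel}, and weak majorization \cite{MOA}. The averaging step in Theorem~\ref{inherit} is the one which shows that mixtures preserve a decreasing failure rate \cite{BP}.

Section 2 lists the assumptions and Section 3 defines the game. Section 4 treats the Attacker's problem and Section 5 the shape of the Defender's objective. Section 6 gives the investment rule, Section 7 addresses computation, and Section 8 concludes. The longer proofs are in the Appendix.

\section{Preliminaries}

\subsection{Basic Variables, Functions, and Properties}

The network has $n$ components, called \emph{steps}. For step $i$,
\begin{enumerate}
\item $z_i\ge0$ is the Defender's investment, measured in money;
\item $S_i(z_i)$ is the probability that one attempt breaches the step, and $v_i=S_i(0)$;
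\item $c_i>0$ is the Attacker's cost of one attempt.
\end{enumerate}
A breach of the network costs the Defender $L>0$ and brings the Attacker $G$. We assume:
\begin{enumerate}
\item[A1.] Each $S_i:[0,\infty)\to(0,1)$ is nonincreasing and twice continuously differentiable.
\item[A2.] $G$ is a positive random variable with continuous tail $\F$.
\end{enumerate}
A step with constant $S_i$ is called \emph{fixed}. Assumption A2 is dropped only where we say that $G$ is known.

\subsection{Log Convexity}

A smooth positive function $U$ of one variable has index $\gamma$ exactly when
\[
UU''\ge(1+\gamma)(U')^2. \tag{2.1}
\]
An index is therefore a lower bound on the function $\gamma(\cdot)$ of \cite{EM}. A function of index $\gamma$ has every smaller nonnegative index, and it is convex. For $0\le\theta\le1$ define the power mean
\[
\mu_\theta(p,q)=\big[(1-\theta)p^{-\delta}+\theta q^{-\delta}\big]^{-1/\delta}, \tag{2.2}
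\]
read as $p^{1-\theta}q^\theta$ if $\delta=0$. A function $U$ of any number of variables has index $\delta$ if and only if $U((1-\theta)a+\theta b)\le\mu_\theta(U(a),U(b))$ for all $a,b,\theta$. Like every power mean of order at most one, $\mu_\theta$ is concave in $(p,q)$.

\subsubsection*{Examples}
\begin{enumerate}
\item[(i)] GL Class I, $S(z)=v/(1+\alpha z)^\beta$, has index $1/\beta$. As in \cite{EM}, we allow any $\beta>0$. GL Class II, $S(z)=v^{\alpha z+1}$, has index $0$.
\item[(ii)] $\F$ is convex when $G$ has a nonincreasing density, and has index $0$ when $G$ has a nonincreasing hazard rate. The latter holds for all mixtures of exponential laws and for Weibull laws of shape at most $1$.
\item[(iii)] The generalized Pareto tail
\[
\F_\delta(g)=(1+\delta g)^{-1/\delta},\qquad \F_0(g)=e^{-g}, \tag{2.3}
\]
has index $\delta$ in any unit of money.
\end{enumerate}
Data on the sizes of breaches show heavy tails \cite{MS}. Note, however, that our conditions concern the whole distribution of $G$. They require small gains to be the most common, so they exclude the lognormal law.

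\subsection{Work Factor}

Let $\lambda_i=-\log(1-S_i)$. In the model of \cite{EM}, $y$ attempts breach step $i$ with probability $1-(1-S_i)^y$, where $y\ge0$ is real. In terms of the \emph{hazard} $x_i=\lambda_iy$, this probability is $1-e^{-x_i}$ and the cost is $w_ix_i$, where
\[
w_i(z_i)=c_i/\lambda_i(z_i). \tag{2.4}
\]
We call $w_i$ the \emph{work factor}. It is positive and nondecreasing.

\begin{proposition}\label{work}
If $S_i$ has index $\gamma\in(0,1]$, then $w_i^\gamma$ is concave. It is strictly concave if $S_i'<0$ everywhere.
\end{proposition}

\textit{Proof:} Drop the subscript. We have $\lambda'=S'/(1-S)$ and $\lambda''=S''/(1-S)+(\lambda')^2$. By (2.1) and the inequality $\lambda/(e^\lambda-1)>1-\lambda/2$,
\[
\lambda\lambda''\ge(\lambda')^2\Big[(1+\gamma)\frac{\lambda}{e^\lambda-1}+\lambda\Big]\ge(1+\gamma)(\lambda')^2.
\]
The second inequality is strict where $\lambda'\ne0$. This gives both claims for $\lambda^{-\gamma}$. \qed

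\section{Attacker and Defender: Model and Actions}

\subsection{Model of Attacker}

An \emph{attack} is a pair $(t,x)$, where $t$ is its probability of breaching the network and $x_i$ is the expected hazard applied to step $i$. Its expected cost is $w\cdot x$. An \emph{attack system} is a closed set $\mathcal A\subset[0,1]\times[0,\infty)^n$ of attacks that contains $(0,0)$, contains attacks with $t$ arbitrarily near $1$, and does not depend on $z$.

\subsubsection*{Examples}
\begin{enumerate}
\item[(i)] \emph{Committed attacks.} The Attacker chooses $x$ in advance. Steps fall independently with probabilities $1-e^{-x_i}$, and the network is breached if the fallen steps satisfy a given nonconstant monotone condition, such as an AND/OR formula. We write $t=T(x)$. In an \emph{attack graph} the steps are the arcs of a directed graph, and the condition is that the fallen arcs contain a path from the source to the target. A \emph{chain} is an attack graph consisting of one path. A single arc gives the model of \cite{EM}.
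\item[(ii)] \emph{Adaptive attacks.} The Attacker sees steps fall and may redirect or stop its effort at any time. Each step falls when its accumulated hazard reaches an independent unit exponential threshold. The achievable pairs $(t,x)$ therefore do not depend on $z$, and we take their closure.
\end{enumerate}

The Attacker is risk-neutral, knows $G$ and observes $w$. Its optimal profit is
\[
\Pi(G,w)=\max_{(t,x)\in\mathcal A}\,[\,Gt-w\cdot x\,]. \tag{3.1}
\]
This function is convex in $G$, vanishes at $G=0$ and has slopes in $[0,1]$. Let $T^*(G,w)$ be its right derivative in $G$. The breach probability of any optimal attack is a subgradient, so it equals $T^*(G,w)$ for all but countably many $G$. Under A2, ties are therefore irrelevant.

\subsection{Defender's Optimization Problem}

Define the breach probability of the network by
\[
B(w)=\E\,T^*(G,w),\qquad P(z)=B(w(z)). \tag{3.2}
\]
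The risk-neutral Defender moves first and solves
\[
\Phi^*=\inf_{z\ge0}\Phi(z),\qquad \Phi(z)=L\,P(z)+\sum_iz_i. \tag{3.3}
\]
Its \emph{expected loss} without investment is $L\,P(0)$.

\section{Attacker's Problem: Solution and Discussion}

\subsection{Solution}

For $0<t<1$ let
\[
m_w(t)=\inf\{G>0:\ T^*(G,w)>t\}.
\]
This is the gain at which the Attacker starts to buy more breach probability than $t$. It is nondecreasing in $t$. It is finite because attacks with $t$ near $1$ exist, so that $T^*\to1$ as $G\to\infty$.

\begin{proposition}\label{supply}
For every attack system,
\[
\Pi(G,w)=\int_0^1(G-m_w(t))^+dt,\qquad B(w)=\int_0^1\F(m_w(t))\,dt. \tag{4.1}
\]
Moreover, every attack $(\tau,x)$ satisfies
\[
w\cdot x\ge\int_0^\tau m_w(t)\,dt. \tag{4.2}
\]
\end{proposition}

\textit{Proof:} Write $T^*(g,w)=\int_0^1\mathbf 1\{T^*(g,w)>t\}\,dt$. For each $t$, the set of $g$ where the indicator is one differs from $(m_w(t),\infty)$ by at most a point. Integrating in $g$ against Lebesgue measure on $(0,G)$, or against the law of the gain, gives (4.1).

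Next let $0<\tau'<\tau$ and $G=m_w(\tau')$. By (3.1) and (4.1),
\[
w\cdot x\ge G\tau-\Pi(G,w)=G(\tau-\tau')+\int_0^{\tau'}m_w(t)\,dt.
\]
Drop the nonnegative first term and let $\tau'\uparrow\tau$. \qed

\subsection{Examples and Discussion}

\emph{One step.} For a committed attack with $G>w$,
\[
\Pi=G-w-w\log(G/w),\qquad T^*=1-w/G, \tag{4.3}
\]
and both vanish for $G\le w$. This is the solution in \cite{EM}. Hence $m_w(t)=w/(1-t)$ and
\[
B(w)=\int_0^1\F(w/u)\,du. \tag{4.4}
\]
An adaptive Attacker that stops at success, or at hazard $X$, has $t=x=1-e^{-X}$. In that case $\Pi=(G-w)^+$ and
\[
B(w)=\F(w). \tag{4.5}
\]

\emph{Investment can backfire.} Let $G=16$ be known and attacks be committed. Place one step of work factor $w$ in parallel with a chain of two steps of work factor $3$. By Prop.~\ref{path} below it suffices to compare the two routes. The best attack on the chain has $t=9/16$ and profit $9-6\log4\approx0.68$. By (4.3), the direct step yields about $0.88$ if $w=11$ and $0.55$ if $w=12$. Raising $w$ from $11$ to $12$ thus raises the breach probability from $5/16$ to $9/16$.

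\emph{Long chains.} Against committed attacks a long chain acts as a fixed charge.

\begin{proposition}\label{chain}
Let $W>0$. Take a chain of $k$ steps, each of work factor $W/(k\log k)$, followed by nothing or by one further step. Let $\Pi_0(G)$ be $G$ in the first case, and the optimal profit from the further step alone in the second. As $k\to\infty$,
\[
\Pi\to(\Pi_0(G)-W)^+,\qquad B\to\E\big[\Pi_0'(G)\,\mathbf 1\{\Pi_0(G)>W\}\big].
\]
In the first case the limit of $B$ is $\F(W)$.
\end{proposition}

\textit{Proof:} Since $\log(1-e^{-x})$ is concave, equal hazards are the cheapest way to pass the $k$ steps with probability $\tau\in(0,1)$. The cost is $C_k(\tau)=-W\log(1-\tau^{1/k})/\log k$, which tends to $W$. Taking $\tau$ near $1$, or not attacking, gives the lower bound on the limit of $\Pi$. For the upper bound, attacks with $\tau\le\varepsilon$ earn at most $G\varepsilon$, and the others earn at most $\Pi_0(G)-C_k(\varepsilon)$.

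Derivatives of convergent convex functions converge wherever the limit is differentiable. Bounded convergence then gives the limit of $B$. \qed

\section{Defender's Problem: Analysis}

\subsection{A Comparison Inequality}

Suppose $\F$ is convex. Integrating its second derivative twice gives Khinchine's representation
\[
\F(g)=\E\,(1-g/Y)^+,
\]
where $Y$ is a positive random variable with $\Pr[Y>y]=\F(y)-y\F'(y+)$. Substituting into (4.1),
\[
B(w)=\E\big[\Pi(Y,w)/Y\big]. \tag{5.1}
\]
The Defender cares about the breach probability and has no direct interest in the Attacker's profit. Identity (5.1) shows that for a convex tail the former is a positive average of the latter.

The marginal cost $m_w(t)$ need be neither monotone nor concave in $w$. After integration it behaves as though it were both.

\begin{proposition}\label{compare}
Let $\F$ be convex, $0\le\theta\le1$, and $w\ge(1-\theta)w^0+\theta w^1$ coordinatewise. Then
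\[
B(w)\le\int_0^1\F\big((1-\theta)m_{w^0}(t)+\theta m_{w^1}(t)\big)\,dt.
\]
\end{proposition}

\textit{Proof:} Put $m=(1-\theta)m_{w^0}+\theta m_{w^1}$. For any attack $(\tau,x)$, inequality (4.2) at $w^0$ and $w^1$ gives
\[
Y\tau-w\cdot x\le\int_0^\tau(Y-m(t))\,dt\le\int_0^1(Y-m(t))^+dt.
\]
Maximize over attacks, divide by $Y$, and take expectations using (5.1). \qed

\subsection{Shape of the Breach Function}

\begin{theorem}\label{inherit}
Let $\delta\ge0$.
\begin{enumerate}
\item[(i)] If $\F$ is convex, then $B$ is convex and nonincreasing for every attack system. If $\F$ has index $\delta$, then so does $B$.
\item[(ii)] If in addition every $S_i$ has index $1$, the same conclusions hold for $P$, jointly in $(z_1,\dots,z_n)$.
\item[(iii)] If $B$ is convex (has index $\delta$) for committed attacks on every chain, then $\F$ is convex (has index $\delta$).
\end{enumerate}
\end{theorem}

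\textit{Proof:} (i) By (3.1), $\Pi$ is convex and nonincreasing in $w$. By (5.1), so is $B$. Now let $\F$ have index $\delta$, and put $p_j(t)=\F(m_{w^j}(t))>0$. Prop.~\ref{compare}, Jensen's inequality for $\mu_\theta$, and (4.1) give
\[
B\big((1-\theta)w^0+\theta w^1\big)\le\int_0^1\mu_\theta(p_0(t),p_1(t))\,dt\le\mu_\theta\big(B(w^0),B(w^1)\big).
\]

(ii) By Prop.~\ref{work}, $w((1-\theta)z^0+\theta z^1)\ge(1-\theta)w(z^0)+\theta w(z^1)$. Apply (i).

(iii) By Prop.~\ref{chain}, $\F$ is a pointwise limit of restrictions of functions $B$ to rays, so the defining inequality passes to $\F$. In the case of an index we must also check positivity. If $\F(g)=0$, the limiting inequality forces $\F=0$ on $(0,g)$, which contradicts $\F(0+)=1$. \qed

For convex $\F$, the function $B$ is continuous on $(0,\infty)^n$. Since $\Phi(0)\le L$, the infimum in (3.3) is then attained, and every minimizer has $\sum_iz_i\le L$.

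\section{Defender's Optimal Investment Policy}

\subsection{The Investment Rule}

Write
\[
\rho(r)=\frac{r(1-r^\delta)}{\gamma\delta},\qquad K(\gamma,\delta)=\max_{0<r\le1}\min\{\rho(r),1-r\}, \tag{6.1}
\]
with $\rho(r)=r\log(1/r)/\gamma$ if $\delta=0$.

\begin{theorem}\label{rule}
Let every $S_i$ have index $\gamma\in(0,1]$ and let $\F$ have index $\delta\ge0$. For every attack system and every optimal investment $z^*$,
\[
\sum_iz_i^*\le K(\gamma,\delta)\,L\,P(0). \tag{6.2}
\]
The constant cannot be lowered. With $\F=\F_\delta$, and with all steps either fixed or of GL Class I with $\beta=1/\gamma$, it is approached
\begin{enumerate}
\item[(a)] for all $\gamma$ and $\delta$, by adaptive attacks on one step;
\item[(b)] for $\delta=0$ and all $\gamma$, by committed attacks on chains;
\item[(c)] for $\gamma=1$ and all $\delta$, by committed attacks on one step.
\end{enumerate}
\end{theorem}

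\textit{Proof of (6.2):} Let $I=\sum_iz_i^*$ and $r=P(z^*)/P(0)\in(0,1]$. Comparing $z^*$ with $0$ gives $I\le(1-r)LP(0)$.

We next compare $z^*$ with $\theta^\gamma z^*$, where $0<\theta<1$. For $u\ge1$,
\[
(1-\theta+\theta u)^\gamma\le1-\theta^\gamma+\theta^\gamma u^\gamma. \tag{6.3}
\]
Indeed, the two sides agree at $u=1$. Since $\gamma\le1$, the derivative of the left side is at most $\gamma\theta(\theta u)^{\gamma-1}$, which is the derivative of the right side. Prop.~\ref{work} and (6.3), with $u=w_i(z_i^*)/w_i(0)$, give
\[
w_i(\theta^\gamma z_i^*)^\gamma\ge(1-\theta^\gamma)w_i(0)^\gamma+\theta^\gamma w_i(z_i^*)^\gamma\ge\big[(1-\theta)w_i(0)+\theta w_i(z_i^*)\big]^\gamma.
\]
By Theorem~\ref{inherit}(i),
\[
P(\theta^\gamma z^*)\le\mu_\theta\big(P(0),P(z^*)\big)=P(0)\,\mu_\theta(1,r). \tag{6.4}
\]
Optimality of $z^*$ now yields
\[
(1-\theta^\gamma)\,I\le LP(0)\,[\mu_\theta(1,r)-r].
\]
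Divide by $1-\theta$ and let $\theta\uparrow1$. The derivative of $\mu_\theta(1,r)$ at $\theta=1$ is $-\gamma\rho(r)$, so $I\le\rho(r)LP(0)$. Together with the first bound, this proves (6.2). \qed

The proof of (a)--(c) is in Appendix A.1.

\subsubsection*{Examples}
\begin{enumerate}
\item[(i)] $K(1,\delta)=(1+\delta)^{-1-1/\delta}$ and $K(1,0)=1/e$.
\item[(ii)] $K(\gamma,0)=1/(e\gamma)$ if $\gamma\ge1/(e-1)$. Otherwise $K(\gamma,0)=1-e^{-u}$, where $u>0$ solves $e^u=1+u/\gamma$.
\item[(iii)] $K(\gamma,1)=1/(4\gamma)$ if $\gamma\ge1/2$. Otherwise $K(\gamma,1)=1-\gamma$.
\end{enumerate}
For GL Class I steps this gives the following ceilings.
\begin{center}
\begin{tabular}{l|ccccc}
$\beta=1/\gamma$ & 1 & 1.1 & 1.5 & 2 & 5\\ \hline
$\delta=0$ & 0.368 & 0.405 & 0.552 & 0.715 & 0.930\\
$\delta=1$ & 0.250 & 0.275 & 0.375 & 0.500 & 0.800
\end{tabular}
\end{center}

The bound also holds for a finite mixture of attacker classes, each with its own costs $c_i$, attack system and tail of index $\delta$. This is because the inequality in (6.4) holds for each class and is preserved by averaging. If $L$ is random and correlated with $G$, the theorem applies with $\E L$ in place of $L$ and $\E[L\mathbf 1\{G>g\}]/\E L$ in place of $\F(g)$.

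\subsection{Absence of Jumps}

\begin{proposition}\label{unique}
Let $\F$ be convex. Let every step be fixed, or have index $1$ and $S_i'<0$ everywhere. Then the optimal investment is unique. It is continuous in any parameter on which $L$ and $w(z)$ depend continuously (jointly with $z$), as long as these assumptions hold.
\end{proposition}

\textit{Proof:} Suppose $z\ne z'$ are both optimal. Neither invests in a fixed step, so they differ at a step $i$ where $w_i$ is strictly concave. Lower the $i$th coordinate of $(z+z')/2$ slightly. The work factors remain at least $(w(z)+w(z'))/2$. Since $B$ is convex and nonincreasing, the new investment has $\Phi<\Phi^*$, a contradiction.

Minimizers are bounded by $L$ and $\Phi$ is jointly continuous. Every limit of minimizers is therefore a minimizer, and uniqueness gives continuity. \qed

\subsection{Comparisons with the Gordon--Loeb and Ebel--Mitra Models}

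In the one-sided model, log convexity of $S$ suffices for the $1/e$ rule. Here it gives no constant below $1$, because $K(\gamma,\delta)\to1$ as $\gamma\to0$. With exponential gains, a common index $\gamma\le1$ guarantees the $1/e$ rule on all attack graphs exactly when $\gamma=1$. This is also the value that separates the two shapes of the gradient function in \cite{EM}.

A nonincreasing density alone gives no constant below $1$ either. Take $G$ uniform on $[0,1]$, an adaptive attack on one step, and the limit $w(z)=z$ of GL Class I with $\beta=1$. By (4.5), $\Phi(z)=L(1-z)^++z$. For $L$ slightly above $1$ the Defender invests $1$, nearly its whole expected loss.

Finally, the expected loss in (6.2) is evaluated under the Attacker's best response. For one step, $P(0)$ can greatly exceed the per-attempt vulnerability $v$. The rule is thus consistent with the finding of \cite{EM} that the one-sided model can recommend too little investment.

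\section{Attack Graphs: Computing the Policy}

In this section attacks are committed and the network is an attack graph, possibly with cycles. Nodes that cannot be reached from the source are deleted.

\subsection{The Attacker's Route}

Evaluating $T(x)$ is the two-terminal reliability problem, which is \#P-hard \cite{Val}. We can avoid it. For $a>0$ let
\[
h(a)=\min_{x>0}\,[\,ax-\log(1-e^{-x})\,]=\log(1+a)+a\log(1+1/a). \tag{7.1}
\]
The function $h$ is concave and increasing. The minimum is at $x=\log(1+1/a)$, where $1-e^{-x}=1/(1+a)$. For a positive vector $a$, let $\Delta(a)$ be the distance from source to target when arc $i$ has length $h(a_i)$.

\begin{proposition}\label{rel}
For all $x\ge0$ and $a>0$, $\ \log T(x)\le a\cdot x-\Delta(a)$.
\end{proposition}

The proof is in Appendix A.2. By (7.1), equality holds if $x_i=\log(1+1/a_i)$ along one shortest path and $x_i=0$ elsewhere. Define
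\[
\Psi(t;G,w)=t\,\big[1-\log t-\Delta\big(w/(Gt)\big)\big],\qquad 0<t\le1.
\]

\begin{proposition}\label{path}
For every $t\in(0,1]$ and every $x$ with $T(x)>0$,
\[
t\Big[1+\log\frac{T(x)}t\Big]-\frac{w\cdot x}G\ \le\ \Psi(t;G,w)\ \le\ \frac{\Pi(G,w)}G. \tag{7.2}
\]
If an optimal attack has breach probability $t>0$, then so does an optimal attack supported on one simple path $Q$. With $a_i=w_i/(Gt)$, the latter satisfies
\[
t=\prod_{i\in Q}\frac1{1+a_i},\qquad w\cdot x=Gt\sum_{i\in Q}a_i\log(1+1/a_i). \tag{7.3}
\]
\end{proposition}

\textit{Proof:} The left inequality is Prop.~\ref{rel} with $a=w/(Gt)$. It is an equality for the single-path attack $x'$ described above. Since $1+\log u\le u$, we get $\Psi\le T(x')-w\cdot x'/G\le\Pi/G$, and the first of these inequalities is strict unless $T(x')=t$.

If $x$ is optimal and $t=T(x)$, the two ends of (7.2) coincide. Hence $x'$ is optimal and $T(x')=t$, which gives (7.3). \qed

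\subsection{A Linear Program for Uncertain Gain}

Let $\F$ be convex and let every $S_i$ have index $1$. Fix a positive integer $N$. For $1\le j,k\le N$, let $t_j=j/N$, and let $Y_k$ be the $(k-\frac12)/N$ quantile of the variable $Y$ in (5.1).

By Prop.~\ref{work}, the function $z\mapsto h(w_i(z)/(Y_kt_j))$ is concave. Let $\ell_{ijk}$ be its piecewise linear interpolant on the grid of spacing $L/(nN)$ in $[0,L]$. The interpolant is a minimum of $nN$ affine functions, and it never exceeds the function it interpolates. Consider the following linear program in $z_i\in[0,L]$, $p_k\ge0$ and node potentials $u_{jk}$:
\[
\begin{aligned}
\text{minimize}\quad&\sum_iz_i+\frac LN\sum_kp_k\\
\text{subject to}\quad&u_{jk}(\text{source})=0,\\
&u_{jk}(\text{head of }i)-u_{jk}(\text{tail of }i)\le\ell_{ijk}(z_i),\\
&p_k\ge t_j\,[\,1-\log t_j-u_{jk}(\text{target})\,]\qquad\text{for all }i,j,k.
\end{aligned} \tag{7.4}
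\]

\begin{theorem}\label{lp}
Let $\F$ be convex and let every step of the attack graph have index $1$. The program (7.4) has $O(n^2N^3)$ constraints, and each of its optimal solutions satisfies $\Phi(z)\le\Phi^*+3L/N$.
\end{theorem}

\textit{Proof:} Put $\pi_k(z)=\Pi(Y_k,w(z))/Y_k$. By (3.1), $\Pi(Y,w)/Y$ is nondecreasing in $Y$ and lies in $[0,1]$. The midpoint rule applied to (5.1) therefore gives
\[
\Big|P(z)-\frac1N\sum_k\pi_k(z)\Big|\le\frac1{2N}. \tag{7.5}
\]

Take a feasible solution. Summing the arc constraints along a shortest path shows that $p_k\ge\Psi(t_j;Y_k,w(z))$ for all $j$. Let $\tau$ be the breach probability of an optimal attack at gain $Y_k$. If $\tau<1/N$, then $\pi_k(z)<1/N$. Otherwise apply (7.2) with $t_j\le\tau<t_j+1/N$. In both cases $p_k\ge\pi_k(z)-1/N$. By (7.5), $\Phi(z)$ exceeds the objective of (7.4) by at most $3L/(2N)$.

Conversely, round an optimal $z^*$ up to the grid. This costs at most $L/N$ and, by Theorem~\ref{inherit}, does not increase $P$. At the rounded point $z$ the interpolants are exact. Take the potentials to be distances from the source, and take $p_k=\pi_k(z)$. This solution is feasible by (7.2). By (7.5) its objective is at most $\Phi^*+3L/(2N)$. \qed

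The size of the program does not depend on $L$, on the costs $c_i$ or on the scale of the gains.

\subsection{Hardness for Known Gain}

When $G$ is known, $P(z)$ denotes the breach probability of the Attacker's optimal attack, with ties broken in any way.

\begin{theorem}\label{hard}
Fix $0<\varepsilon<1/3$ and let $G=L=1$ be known. It is NP-hard to distinguish $\Phi^*\le2\varepsilon$ from $\Phi^*\ge1-\varepsilon$ on attack graphs whose steps are fixed or of GL Class I with $\beta=1/2$.
\end{theorem}

The proof is in Appendix A.3. These steps have index $1$, so Theorem~\ref{lp} applies to the same graphs as soon as the gain has a nonincreasing density.

\section{Conclusions}

A rational Attacker is compatible with a Gordon--Loeb rule on any network, provided the gain has a log-convex tail and the components have a common positive index. The ceiling depends only on the two indices. With components of index $1$, the weaker condition of a convex tail already makes the Defender's problem convex.

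Several questions remain. For $\gamma<1$ and $\delta>0$ our extremal example is adaptive, and committed attacks on graphs may admit a smaller constant. We have not determined the best constant for gains with an interior mode, such as lognormal gains, or the complexity of the Defender's problem with a convex tail and $\gamma<1$. It would also be useful to treat several targets whose relative values differ among attackers.

\section*{Appendix}

\subsection*{A.1}

\textit{Proof of Theorem~\ref{rule}(a)--(c):} We solve a limiting problem and then approximate it.

Fix $r\in(0,1)$ with $\rho(r)<1-r$. Define $z_r$ by $\F_\delta(z_r^{1/\gamma})=r$, and put
\[
\Lambda=z_r/\rho(r),\qquad\psi(z)=\F_\delta(z^{1/\gamma})+z/\Lambda.
\]
With $\omega=z^{1/\gamma}$,
\[
\psi'(z)=1/\Lambda-\omega^{1-\gamma}\F_\delta(\omega)^{1+\delta}/\gamma.
\]
Substitution gives $\psi'(z_r)=0$ and $\psi(z_r)=r+\rho(r)<1=\psi(0)$. The derivative of $\omega^{1-\gamma}\F_\delta(\omega)^{1+\delta}$ has the sign of $1-\gamma-(1+\gamma\delta)\omega$. So $\psi$ is concave on an initial interval, possibly empty, and strictly convex afterwards. A stationary point in the concave part has value at least $\psi(0)$. Hence $z_r$ lies in the convex part and is the unique global minimizer.

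Suppose a sequence of instances, each with just one step that is not fixed, satisfies
\[
P(z)/P(0)\to\F_\delta(z^{1/\gamma})\quad\text{for all rational }z\ge0, \tag{A1.1}
\]
where $z$ is the investment in that step. Set $L=\Lambda/P(0)$. The functions in (A1.1) are monotone and their limit is continuous, so $\Phi/\Lambda\to\psi$ uniformly on $[0,\Lambda]$. This interval contains all minimizers. Therefore $z^*\to z_r$ and $z^*/(LP(0))\to\rho(r)$.

These limits come arbitrarily close to $K(\gamma,\delta)$. To see this, let $r_0\in(0,1)$ attain the maximum in (6.1). If $\rho(r_0)<1-r_0$, take $r=r_0$. Otherwise let $r$ increase to the first root $r_1\le r_0$ of $\rho(r)=1-r$. Then $\rho(r)\to1-r_1\ge1-r_0=K(\gamma,\delta)$.

It remains to obtain (A1.1). Iterated limits suffice, by a diagonal argument. Take a GL Class I step with $\beta=1/\gamma$ and $c=vw_0$. As $v\to0$, its work factor tends to $w_0(1+\alpha z)^{1/\gamma}$. Since $B$ is continuous, we may use this work factor with any $w_0,\alpha>0$.

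(a) Choose $w=(\eta+z)^{1/\gamma}$ and let $\eta\to0$ in (4.5).

(b) Put the fixed chain of Prop.~\ref{chain} in front of the step. Choose $w=\omega/\log W$ with $\omega=(\eta+z)^{1/\gamma}$, and let $k\to\infty$. By (4.3) the breach probability tends to
\[
\int_{G_W}^\infty(1-w/G)\,e^{-G}dG,\qquad\text{where }\ G_W>w\ \text{ solves }\ G_W-W=w\,[1+\log(G_W/w)].
\]
As $W\to\infty$ we have $G_W-W\to\omega$ and $w/G_W\to0$. The integral is thus asymptotic to $e^{-W-\omega}$. Divide by its value at $z=0$ and let $\eta\to0$.

(c) Use (4.4). If $\delta>0$, then $w^{1/\delta}B(w)$ has a positive limit as $w\to\infty$, and we take $\alpha=\delta$. If $\delta=0$, then $B(w)\sim e^{-w}/w$, and we take $\alpha=1/w_0$. In both cases let $w_0\to\infty$. \qed

\subsection*{A.2}

\textit{Proof of Prop.~\ref{rel}:} Set $h(0)=0$ and $\kappa=h^{-1}$. The function $\kappa$ is convex, increasing, continuously differentiable and superlinear on $[0,\infty)$. Put $q=\kappa/\kappa'$, with $q(0)=0$. If $a=\kappa(\ell)>0$ and $\xi=\log(1+1/a)$, then
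\[
\kappa'(\ell)=1/\xi,\qquad q(\ell)=a\xi,\qquad\ell-q(\ell)=\log(1+a). \tag{A2.1}
\]

\emph{Two scalar facts.} First, $(\log\kappa')'=[\sinh(\xi/2)/(\xi/2)]^2$ decreases in $\ell$, so $\kappa'$ is log-concave. Hence $\kappa'(\ell-u)/\kappa'(\ell)\ge\kappa'(b-u)/\kappa'(b)$ for $0\le u<b\le\ell$. Integrating over $u$,
\[
\kappa(\ell)-\kappa(\ell-b)\ge\kappa'(\ell)\,q(b),\qquad0\le b\le\ell. \tag{A2.2}
\]
Second, with $p=a/(1+a)$,
\[
\frac{\ell}{q(\ell)}=1+\frac{-\log(1-p)}p\cdot\frac{1-p}{-\log p}.
\]
Both factors increase with $p$. Therefore
\[
q(b)\ge b\,q(\ell)/\ell,\qquad0\le b\le\ell,\ \ \ell>0. \tag{A2.3}
\]

\emph{Reduction to covering.} Let $0=d_0<d_1<\dots<d_R=\Delta(a)$ be the distinct distances from the source that do not exceed $\Delta(a)$. Give each point $s$ of $U=\{1,\dots,R\}$ the weight $y_s=d_s-d_{s-1}$. For arc $i$, let $C_i$ be the set of $s$ with
\[
\mathrm{dist}(\text{tail of }i)<d_s\le\mathrm{dist}(\text{head of }i).
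\]
Writing $y(C)=\sum_{s\in C}y_s$, we have $y(U)=\Delta(a)$ and $y(C_i)\le h(a_i)$. The sets $C_i$ along any path from source to target cover $U$. It thus suffices to prove, for all weights $y\ge0$, that
\[
\log\Pr[\text{the sets of the fallen arcs cover }U]\le\sum_ix_i\kappa(y(C_i))-y(U). \tag{A2.4}
\]
When all $y(C_i)$ are equal, this follows from Finner's inequality \cite{Fin}. We prove the general case by induction.

Discard arcs with $x_i=0$. We may assume that the remaining sets cover $U$, since otherwise the probability is zero. For $V\subset U$ and $\tau>0$, let $T_V(\tau)$ be the probability that $V$ is covered under hazards $\tau x$, and let
\[
J_V(\tau)=\max\Big\{y(V)-\tau\sum_ix_i\kappa(y(C_i)):\ y\ge0\text{ supported on }V\Big\}.
\]
The maximum exists because $\kappa$ is superlinear. The function $J_V$ is convex, hence continuous. We show that $T_V\le e^{-J_V}$, which gives (A2.4) at $V=U$, $\tau=1$.

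\emph{Removing one set.} Fix $V$, $\tau$ and a maximizer $y$, and put $\ell_i=y(C_i)$. We claim that for every $i$,
\[
J_{V\setminus C_i}(\tau)\ge J_V(\tau)-\log(1+\kappa(\ell_i)). \tag{A2.5}
\]
This is immediate if $\ell_i=0$. Otherwise put $b_j=y(C_i\cap C_j)\le\min(\ell_i,\ell_j)$. Wherever $y_s>0$, the first order condition is $\tau\sum_{j:s\in C_j}x_j\kappa'(\ell_j)=1$. Multiplying by $y_s$ and summing over $s\in C_i$ gives
\[
\tau\sum_jx_j\kappa'(\ell_j)\,b_j=\ell_i.
\]
Restrict $y$ to $V\setminus C_i$ and use (A2.2) and (A2.3):
\[
J_{V\setminus C_i}-J_V\ge-\ell_i+\tau\sum_jx_j\,[\kappa(\ell_j)-\kappa(\ell_j-b_j)]\ge-\ell_i+q(\ell_i).
\]
By (A2.1), this is (A2.5).

\emph{Induction on $|V|$.} The empty set is trivial. Let $V\ne\emptyset$. Regard successes on arc $i$ as a Poisson process of rate $x_i$. Conditioning on a short initial time interval gives
\[
T_V'=\sum_{i:\,C_i\cap V\ne\emptyset}x_i\,(T_{V\setminus C_i}-T_V). \tag{A2.6}
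\]
Suppose $f=T_V-e^{-J_V}$ is positive at some $\tau_1$. Since $T_V(0+)=0$, $f$ attains a positive maximum over $(0,\tau_1]$ at some $\tau$. Take a maximizer $y$ for $J_V(\tau)$, and put $\sigma=\sum_ix_i\kappa(\ell_i)$.

For $\tau'<\tau$ we have $J_V(\tau')\ge J_V(\tau)+(\tau-\tau')\sigma$ and $f(\tau')\le f(\tau)$. Letting $\tau'\uparrow\tau$ gives
\[
T_V'(\tau)\ge\sigma e^{-J_V(\tau)}.
\]
On the other hand, the induction hypothesis and (A2.5) give $T_{V\setminus C_i}\le(1+\kappa(\ell_i))e^{-J_V}$ at $\tau$, for each term of (A2.6). The sum has at least one term, and $T_V(\tau)>e^{-J_V(\tau)}$. Hence $T_V'(\tau)<\sigma e^{-J_V(\tau)}$, a contradiction. \qed

\subsection*{A.3}

\textit{Proof of Theorem~\ref{hard}:} It is NP-complete to decide whether a directed graph has vertex-disjoint paths joining two given ordered pairs of nodes \cite{FHW}. Add an arc from the end of the first pair to the start of the second. It follows that deciding whether some simple source--target path uses a given arc $i^*$ is NP-complete. Take such an instance, with $\nu\ge1$ other arcs.

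\emph{Construction.} Make $i^*$ a fixed step with work factor in $[1-\varepsilon,1)$. Let $\pi>0$ be the profit (4.3) that this step would yield alone. Choose $\eta>0$ so small that
\[
\exp\Big(-\frac1{\log(1+\pi/(4\eta))}\Big)\ge1-\varepsilon. \tag{A3.1}
\]
Add a fixed chain from source to target, the \emph{bypass}, whose work factors are at most $\eta$ and whose optimal profit lies in $(\pi/4,\pi/2)$. It exists by Prop.~\ref{chain} with $W=1-3\pi/8$. These choices depend only on $\varepsilon$ and can be made with rational data.

Let $k=\lceil8\nu/(\eta^2\varepsilon)\rceil$. Choose a rational $c\le\eta/4$, of inverse polynomial size, with
\[
2c\nu k\log(4\nu k/\pi)\le\pi/4.
\]
Replace each of the $\nu$ other arcs by a chain of $k$ steps, each with attempt cost $c$ and
\[
S(z)=\tfrac12(1+\alpha z)^{-1/2},\qquad\alpha=\eta^2/(8c^2).
\]
Since $S\le\lambda\le2S$,
\[
c\sqrt{1+\alpha z}\le w(z)\le2c\sqrt{1+\alpha z}.
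\]
In particular $w(0)\le2c$, $\ w(1)\le\eta$, and $w(8/(\eta k)^2)\ge1/k$. The construction has polynomial size.

\emph{Suppose a simple path $Q$ through $i^*$ exists.} Invest $8/(\eta k)^2$ in every step that is off $Q$ and not fixed. The total is at most $\varepsilon$. Any simple source--target path other than $Q$ and the bypass now has total work factor at least $1$. Passing it with probability $t$ requires hazard at least $t$ on each step, so it yields no profit.

On $Q$, the Attacker can attack $i^*$ as if it stood alone and put hazard $\log(4\nu k/\pi)$ on every other step. Those steps cost at most $\pi/4$, and all of them fall except with probability at most $\pi/4$. The profit is at least $\pi/2$, which exceeds that of the bypass. So the path in Prop.~\ref{path} is $Q$. By (7.3), the breach probability of any optimal attack satisfies $t\le t/(t+w_{i^*})$, that is, $t\le1-w_{i^*}\le\varepsilon$. Hence $\Phi^*\le2\varepsilon$.

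\emph{Suppose no such path exists.} We need only consider $\sum_iz_i\le1$. The bypass guarantees a profit above $\pi/4$, so every optimal attack has $t>\pi/4$. The path $Q$ in Prop.~\ref{path} avoids $i^*$, so $a_i\le4\eta/\pi$ on it. Its cost is at most $t$, and (7.3) gives
\[
\sum_{i\in Q}a_i\le\frac1{\log(1+\pi/(4\eta))}.
\]
By (7.3) and (A3.1), $t\ge\exp(-\sum_{i\in Q}a_i)\ge1-\varepsilon$. Hence $\Phi^*\ge1-\varepsilon$. \qed

\end{document}
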